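\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Proba}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Nz}{\mathcal{N}_0}
\newcommand{\Load}{\mathfrak{L}}
\newcommand{\diff}{\mathrm{d}}

\title{On the critical arrival rate of multiclass wireless birth-and-death processes on a torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper considers the multiclass spatial birth-and-death process of Popineau and Baccelli. Wireless links arrive on a square torus as a Poisson rain, occupy a set of frequency bands, and send exponentially distributed files at a rate proportional to their signal-to-interference-plus-noise ratio.

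The main contribution is a short, self-contained proof of their formula for the critical arrival rate of a symmetric network. We compute the drift of one sum of exponentials, directly on the spatial process. A positive exponent gives positive recurrence strictly below the critical rate, and a negative exponent gives transience strictly above it. The proof uses no fluid limit, no coupling and no auxiliary queueing network, and it treats all link lengths at once. After a change of weights, it also applies to non-symmetric networks.
\end{abstract}

\section{Introduction}

In a wireless network, congestion feeds on itself: each active link slows down its neighbors, which then stay longer and interfere with more links. Sankararaman and Baccelli~\cite{SB17} modeled this effect by a spatial birth-and-death process and determined the arrival rate at which it loses stability.

Popineau and Baccelli~\cite{PB22} added service differentiation to this model, by letting each user transmit on a subset of $K$ frequency bands. Their main theorem is a closed formula for the critical arrival rate when the traffic is symmetric in the bands. Their proof establishes stochastic monotonicity and places the process between two queueing networks. For the upper network, it proves a fluid limit theorem and applies results of Shneer and Stolyar~\cite{SS20} and of Dai~\cite{Dai95}. For the lower one, it solves a max-min problem and makes a comparison with an M/M/1 queue. Links of positive length need a further argument on a larger state space.

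Related questions have been studied for interference queueing networks on lattices. Sankararaman, Baccelli and Foss~\cite{SBF19} prove stability on grids, and use fluid limits to obtain transience in dimension one under monotone interference. In the stable regime of single-class networks, drift computations give moment bounds (see~\cite{SS18,BS20}). Popineau and Shneer~\cite{PS23} formulate the M/M/1 comparison for a general class of departure rates; we comment on this comparison in Section~\ref{ssec:interpretation}.

The goal of the present paper is to derive both halves of the theorem of~\cite{PB22} from one inequality. Two observations make this possible. (i) It is enough to count transmitters in small cells. The largest and the smallest normalized count bound the rate of every user, wherever its receiver is, so the link length causes no difficulty. (ii) A sum of exponentials of these counts is governed by the largest one if the exponent is positive, and by the smallest one if it is negative. Its drift has the same exact expression in both cases.

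Several ingredients are borrowed. The tessellation comes from~\cite{SB17,PB22}, and the normalization of the counts and identity~\eqref{eq:sym} come from~\cite{PB22}. The largest normalized queue length is the fluid Lyapunov function of~\cite{SS20}, which is the closest precedent for our argument. Sums of exponentials are a standard way to control extreme loads in balanced allocations (see~\cite{PTW10}), and the passage from a drift inequality to recurrence or transience is Foster's classical method (see~\cite{MT09}). Our contribution is to combine them so that a single computation, made on the original process, settles both directions.

\subsection*{Organization of the paper}

Section~\ref{sec:framework} recalls the model, and Section~\ref{sec:prelim} records elementary properties of its generator. The stability theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:discussion} interprets the proof and states its extension to non-symmetric networks, which is proved in the Appendix.

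\section{Mathematical framework}\label{sec:framework}

\subsection{Network setup}

Let $\D$ be a square torus of area $|\D|$, with distance $\|x-y\|$. A \emph{user} is a triple $u=(x_u,y_u,C_u)$, made of a receiver $x_u\in\D$, a transmitter $y_u\in\D$ and a \emph{class} $C_u$, which is a non-empty subset of the set of bands $\{1,\dots,K\}$.

Transmitters arrive as a Poisson rain of intensity $\lambda>0$ per unit of area and time. Independently, each one is given a receiver at distance $r\geq0$ in a random direction, and the class $C$ with probability $p_C$. Classes with $p_C=0$ are discarded. A user of class $C$ leaves after sending a file whose size is exponential with mean $L_C>0$.

A \emph{configuration} $\phi$ is a finite collection of users, and $|\phi|$ is their number. We write $\Phi_t$ for the configuration at time $t$, $\emptyset$ for the empty configuration, and $S_n=\{\phi:|\phi|\leq n\}$.

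\subsection{Symmetric system}

The network is \emph{symmetric} if $p_C$ and $L_C$ depend only on $|C|$. Let $\Load=\sum_C p_C|C|L_C$. In a symmetric network, the $K$ numbers $\sum_{U\ni k}p_UL_U$, $1\leq k\leq K$, are equal and add up to $\Load$. Hence, for every class $C$:
\begin{equation}\label{eq:sym}
\sum_U|C\cap U|\,p_UL_U=\sum_{k\in C}\sum_{U\ni k}p_UL_U=|C|\,\frac{\Load}{K}.
\end{equation}
This is our only use of symmetry.

\subsection{Wireless interactions}

The path-loss function $\ell:[0,\infty)\to[0,1]$ is non-increasing, with $\ell(0)=1$. It may be discontinuous and may have bounded support. For a function $f$ on $[0,\infty)$, we write $\langle f_\D\rangle=\int_\D f(\|z\|)\,\diff z$. We assume that $\langle\ell_\D\rangle>0$, as the formula for the critical rate requires, and that $\ell(r)>0$, since otherwise nobody leaves and there is nothing to prove.

With noise power $\Nz>0$, the interference and the transmission rate of $u\in\phi$ are:
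\begin{equation}\label{eq:rate}
I(u,\phi)=\sum_{v\in\phi,\,v\neq u}|C_u\cap C_v|\,\ell(\|x_u-y_v\|),
\qquad
R(u,\phi)=\frac{|C_u|\,\ell(r)}{\Nz+I(u,\phi)}.
\end{equation}
Thus $\Phi_t$ is the Markov jump process with generator
\begin{equation*}
\G f(\phi)=\int\big[f(\phi+u)-f(\phi)\big]\,\nu(\diff u)
+\sum_{u\in\phi}\frac{R(u,\phi)}{L_{C_u}}\big[f(\phi-u)-f(\phi)\big],
\end{equation*}
where $\nu$ is the arrival intensity of users, of total mass $\lambda|\D|$.

\section{Preliminary properties and definitions}\label{sec:prelim}

\subsection{Jump rates and Dynkin's formula}

From~\eqref{eq:rate}, we have $\ell(r)/(\Nz+|\phi|)\leq R(u,\phi)\leq K\ell(r)/\Nz$. The total jump rate is therefore bounded on each $S_n$, and the total departure rate of a non-empty configuration is at least
\begin{equation*}
d_0=\frac{\ell(r)}{(\Nz+1)\max_CL_C}>0.
\end{equation*}
The process does not explode, because finitely many users arrive in finite time.

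Let $f\geq0$ be measurable and bounded on each $S_n$. Suppose that $\G f\leq-c\leq0$ outside a set $F$, and let $\tau_F$ be the hitting time of $F$. Then:
\begin{equation}\label{eq:dynkin}
\E_\phi\big[f(\Phi_{t\wedge\tau_F})\big]+c\,\E_\phi[t\wedge\tau_F]\leq f(\phi),\qquad t\geq0.
\end{equation}
To see this, apply Dynkin's formula to the process stopped also on leaving $S_n$, and let $n\to\infty$ using Fatou's lemma.

\subsection{Stability}

\begin{definition}[\cite{PB22}]
The network is \emph{stable} if $\Phi_t$ is positive recurrent, and \emph{unstable} otherwise. We denote by $\lambda_c^-$ the supremum of the stable arrival rates, and by $\lambda_c^+$ the infimum of the unstable ones.
\end{definition}

Every configuration leads to $\emptyset$ by successive departures, so $\emptyset$ is an accessible atom. If it is reached almost surely from every configuration and has a finite mean return time, then $\Phi_t$ is positive Harris recurrent. Its stationary law is then the normalized mean occupation measure of a cycle between two returns.

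\section{Main results}\label{sec:main}

We prove Theorem~4.1 of~\cite{PB22} in the following form:

\begin{theorem}\label{thm:main}
Consider a symmetric network with any link length $r\geq0$, and let
\begin{equation*}
\lambda_c=\frac{K\ell(r)}{\langle\ell_\D\rangle\,\Load}.
\end{equation*}
\begin{itemize}
\item[$i)$] If $\lambda<\lambda_c$, then $\emptyset$ is reached in finite mean time from every configuration, and $\Phi_t$ is positive Harris recurrent.
\item[$ii)$] If $\lambda>\lambda_c$, then $\Phi_t$ is transient, and $|\Phi_t|\to\infty$ almost surely from every configuration.
\end{itemize}
In particular, $\lambda_c^-=\lambda_c^+=\lambda_c$.
\end{theorem}

We first bound the transmission rates, then compute one drift, and finally apply~\eqref{eq:dynkin}. Throughout the proof, $\lambda\neq\lambda_c$ is fixed, and we set:
\begin{equation*}
\sigma=\operatorname{sign}(\lambda_c-\lambda),\qquad
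\gamma=\frac{\lambda+\lambda_c}{2},\qquad
\delta=\frac{|\gamma-\lambda|}{2}.
\end{equation*}

\subsection{Tessellation and transmission rates}

Partition $\D$ into square cells of side $\varepsilon$. For a cell $A$ and a class $C$, the \emph{queue} $q=(A,C)$ consists of the users of class $C$ whose transmitter lies in $A$. This only groups the users; the dynamics are unchanged. Let $\Q$ be the finite set of queues, and let $X_q$ be the number of users in $q$. The \emph{height} of $q$ is
\begin{equation*}
h_q=\frac{X_q}{m_q},\qquad\text{where } m_q=\varepsilon^2p_CL_C.
\end{equation*}
Let $h_{\max}$ and $h_{\min}$ be the largest and the smallest height. We set $H=h_{\max}$ if $\sigma=1$, and $H=h_{\min}$ if $\sigma=-1$.

\begin{lem}\label{lem:rate}
One can choose $\varepsilon$ and $M_0>0$ so that, whenever $H(\phi)\geq M_0$:
\begin{equation*}
\sigma R(u,\phi)\geq\sigma\,\frac{\gamma}{H(\phi)}\qquad\text{for all }u\in\phi.
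\end{equation*}
\end{lem}

\begin{proof}
Let $\ell^-(s)=\ell(s+2\varepsilon)$ and $\ell^+(s)=\ell(\max(s-2\varepsilon,0))$. For $x\in\D$ and $y$ in a cell $A$, the triangle inequality gives:
\begin{equation*}
\frac1{\varepsilon^2}\int_A\ell^-(\|x-z\|)\,\diff z\leq\ell(\|x-y\|)\leq\frac1{\varepsilon^2}\int_A\ell^+(\|x-z\|)\,\diff z.
\end{equation*}
Each cell holds between $\varepsilon^2p_UL_Uh_{\min}$ and $\varepsilon^2p_UL_Uh_{\max}$ transmitters of class $U$. Summing over them and using the translation invariance of $\D$, we get:
\begin{equation*}
p_UL_U\langle\ell^-_\D\rangle\,h_{\min}\leq\sum_{v\in\phi:\,C_v=U}\ell(\|x-y_v\|)\leq p_UL_U\langle\ell^+_\D\rangle\,h_{\max}.
\end{equation*}
Take $x=x_u$, multiply by $|C_u\cap U|/|C_u|$, and sum over $U$ using~\eqref{eq:sym}. The term $v=u$, which is absent from the interference, contributes at most $1$. Since $\ell(r)/R=(\Nz+I)/|C_u|$, we obtain:
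\begin{equation}\label{eq:sandwich}
\frac{\Load\langle\ell^-_\D\rangle}{K}\,h_{\min}-1\leq\frac{\ell(r)}{R(u,\phi)}\leq\frac{\Load\langle\ell^+_\D\rangle}{K}\,h_{\max}+\Nz.
\end{equation}

The monotone function $\ell$ has at most countably many discontinuities, so $\ell^\pm(\|z\|)\to\ell(\|z\|)$ for almost every $z$ as $\varepsilon\to0$. By dominated convergence, the coefficients of $h_{\min}$ and $h_{\max}$ in~\eqref{eq:sandwich} both tend to $\ell(r)/\lambda_c$. If $\sigma=1$, then $\gamma<\lambda_c$, and we fix $\varepsilon$ so that the coefficient of $h_{\max}$ is strictly smaller than $\ell(r)/\gamma$. If $\sigma=-1$, we fix it so that the coefficient of $h_{\min}$ is strictly larger than $\ell(r)/\gamma$. In both cases, the margin absorbs the additive constant once $H$ is large.
\end{proof}

\subsection{The drift inequality}

With $\varepsilon$ now fixed, choose $\theta\neq0$ of sign $\sigma$, close enough to $0$ that
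\begin{equation}\label{eq:theta}
\sigma\big(\lambda e^{\theta/m_q}-\gamma\big)\leq-\delta\qquad\text{for all }q\in\Q.
\end{equation}
This is possible because the left-hand side equals $-2\delta$ at $\theta=0$. Our Lyapunov function is
\begin{equation*}
V=\sum_{q\in\Q}w_q\,e^{\theta h_q},\qquad\text{where }
w_q=\frac{\sigma}{\varepsilon^2p_C\,(1-e^{-\theta/m_q})}>0\ \text{ for }q=(A,C).
\end{equation*}

\begin{lem}\label{lem:drift}
There exists $M>0$ such that $\G V\leq-\frac\delta2\,e^{\theta H}$ whenever $H\geq M$.
\end{lem}

\begin{proof}
Users join $q=(A,C)$ at rate $\varepsilon^2p_C\lambda$, and leave it at rate $\varepsilon^2p_Cs_q$, where $s_q=m_q^{-1}\sum_{u\in q}R(u,\phi)$. An arrival multiplies $e^{\theta h_q}$ by $e^{\theta/m_q}$, and a departure divides it by the same factor. By the choice of $w_q$, we have exactly:
\begin{equation*}
\G V=\sum_{q}e^{\theta h_q}\,\sigma\big(\lambda e^{\theta/m_q}-s_q\big).
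\end{equation*}
Let $a_q=\theta(H-h_q)$. For either sign of $\theta$, all the $a_q$ are non-negative and at least one is zero. If $H\geq M_0$, Lemma~\ref{lem:rate} gives $\sigma s_q\geq\sigma\gamma h_q/H$. Together with~\eqref{eq:theta}, this yields:
\begin{equation*}
\sigma\big(\lambda e^{\theta/m_q}-s_q\big)\leq-\delta+\sigma\gamma\,\frac{H-h_q}{H}=-\delta+\frac{\gamma a_q}{|\theta|H}.
\end{equation*}
Since $\sum_qe^{-a_q}\geq1$ and $a_qe^{-a_q}\leq1$, we conclude that:
\begin{equation*}
\G V\leq e^{\theta H}\sum_qe^{-a_q}\Big(-\delta+\frac{\gamma a_q}{|\theta|H}\Big)
\leq e^{\theta H}\Big(-\delta+\frac{\gamma|\Q|}{|\theta|H}\Big).
\end{equation*}
The last factor is at most $-\delta/2$ once $H$ is large.
\end{proof}

\subsection{Stability and instability}\label{ssec:conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}, $i)$]
Here $\theta>0$ and $H=h_{\max}\geq|\phi|/\sum_qm_q$. By Lemma~\ref{lem:drift}, $\G V\leq-\delta/2$ outside some $S_n$. On $S_n$, the function $\G V$ is bounded.

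To deal with $S_n$, take $\beta\in(0,1)$ with $\beta\lambda|\D|<d_0$, and let $g(\phi)=1-\beta^{|\phi|}$. For $\phi\neq\emptyset$:
\begin{equation*}
\G g(\phi)\leq(1-\beta)\,\beta^{|\phi|-1}\big(\beta\lambda|\D|-d_0\big)<0.
\end{equation*}
This bound stays away from $0$ on $S_n\setminus\{\emptyset\}$. So, for a large constant $b$, the function $W=V+bg$ satisfies $\G W\leq-\delta/2$ at every non-empty configuration. By~\eqref{eq:dynkin}, the mean time to reach $\emptyset$ from $\phi$ is at most $2W(\phi)/\delta$. From $\emptyset$, the process jumps after an exponential time to $S_1$, on which $W$ is bounded. The mean return time to $\emptyset$ is therefore finite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, $ii)$]
Here $\theta<0$ and $H=h_{\min}\leq|\phi|/\sum_qm_q$. Fix $n$, and take $M'\geq M$ so large that $F=\{H<M'\}$ contains $S_n$. We have $\G V\leq0$ outside $F$, and $V\geq v_0$ on $F$, where $v_0=e^{\theta M'}\min_qw_q>0$. Letting $t\to\infty$ in~\eqref{eq:dynkin} with $c=0$ gives:
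\begin{equation*}
\Proba_\phi[\tau_F<\infty]\leq V(\phi)/v_0.
\end{equation*}
As $\theta<0$, there is an integer $k\geq1$ such that this bound is at most $1/2$ whenever every queue holds at least $k$ users.

Let $j=k|\Q|$. Each queue has a constant positive arrival rate, and the total jump rate is bounded on $S_{n+j}$. Hence there is $\eta>0$ such that, from any configuration of $S_n$, the next $j$ jumps are arrivals, $k$ in each queue, with probability at least $\eta$. With probability at least $\eta/2$, the jump chain started in $S_n$ thus visits $S_n$ at most $j$ times in all. By the strong Markov property, from any configuration, it makes more than $ij$ visits with probability at most $(1-\eta/2)^i$. So every $S_n$ has a bounded mean number of visits. This proves transience, and shows that $|\Phi_t|\to\infty$ almost surely.
\end{proof}

\section{Discussion and extensions}\label{sec:discussion}

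\subsection{Interpretation of the proof}\label{ssec:interpretation}

Suppose that the cells are small and that all queues have the same large height $h$. By~\eqref{eq:sandwich}, every user transmits at a rate close to $\lambda_c/h$, so departures and arrivals in each queue are nearly in the ratio $\lambda_c/\lambda$. When the heights are large but unequal, the highest queue does at least as well as this, and the lowest does at most as well. Below $\lambda_c$ the highest queue is pushed down, and above $\lambda_c$ the lowest is pushed up. The function $V$ follows the relevant queue, whose identity changes with time.

This last point matters for instability. The M/M/1 comparison in the arXiv versions of~\cite[Appendix~C]{PB22} and~\cite[Theorem~2]{PS23} bounds the departure rate of one \emph{fixed} queue, in all states, by its value at the max-min profile. As written, that bound fails when this queue is long and the others, which interfere with it, are empty. Lemma~\ref{lem:drift} needs no such bound.

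\subsection{Non-symmetric networks}

Identity~\eqref{eq:sym} is an eigenvector equation. Without symmetry, the Perron--Frobenius theorem supplies a substitute:

\begin{theorem}\label{thm:general}
In the model of Section~\ref{sec:framework} with arbitrary $(p_C)$ and $(L_C)$, let $\rho$ be the largest eigenvalue of the symmetric $K\times K$ matrix
\begin{equation*}
B_{kl}=\sum_{C\ni k,l}\frac{p_CL_C}{|C|}.
\end{equation*}
Then the conclusions of Theorem~\ref{thm:main} hold with $\lambda_c=\ell(r)/(\langle\ell_\D\rangle\,\rho)$.
\end{theorem}

The proof is given in the Appendix. This case was left open in~\cite{PB22}. For the lattice version of the model, the corresponding threshold is stated in~\cite[Theorem~5]{PS23}, through an equivalent system of equations indexed by the classes.

Like the theorem of~\cite{PB22}, our results do not cover $\lambda=\lambda_c$. They do not cover the infinite plane either, since Lemma~\ref{lem:drift} uses the finiteness of $\Q$.

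\begin{thebibliography}{99}

\bibitem{SB17} A.~Sankararaman and F.~Baccelli, ``Spatial birth-death wireless networks,'' \emph{IEEE Transactions on Information Theory}, vol.~63, no.~6, 2017.

\bibitem{PB22} P.~Popineau and F.~Baccelli, ``On multiclass spatial birth-and-death processes with wireless-type interactions,'' arXiv:2205.15799, 2022.

\bibitem{SS20} S.~Shneer and A.~Stolyar, ``Stability conditions for a decentralised medium access algorithm: single- and multi-hop networks,'' \emph{Queueing Systems}, vol.~94, pp.~109--128, 2020. arXiv:1810.08711.

\bibitem{Dai95} J.~G. Dai, ``On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models,'' \emph{The Annals of Applied Probability}, vol.~5, no.~1, pp.~49--77, 1995.

\bibitem{SBF19} A.~Sankararaman, F.~Baccelli, and S.~Foss, ``Interference queueing networks on grids,'' \emph{The Annals of Applied Probability}, vol.~29, no.~5, pp.~2929--2987, 2019.

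\bibitem{SS18} S.~Shneer and A.~Stolyar, ``Stability and moment bounds under utility-maximising service allocations: finite and infinite networks,'' arXiv:1812.01435, 2018.

\bibitem{BS20} S.~Banerjee and A.~Sankararaman, ``Ergodicity and steady state analysis for interference queueing networks,'' arXiv:2005.13051, 2020.

\bibitem{PS23} P.~Popineau and S.~Shneer, ``An instability condition for queueing systems with state-dependent departure rates,'' arXiv:2304.08853, 2023.

\bibitem{PTW10} Y.~Peres, K.~Talwar, and U.~Wieder, ``The $(1+\beta)$-choice process and weighted balls-into-bins,'' in \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}, 2010.

\bibitem{MT09} S.~P. Meyn and R.~L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd~ed. Cambridge University Press, 2009.

\end{thebibliography}

\section*{Appendix: Proof of Theorem~\ref{thm:general}}

Discard the bands that no class uses, and suppose first that $B$ is irreducible. By the Perron--Frobenius theorem, there is a vector $\xi$ with positive entries such that $B\xi=\rho\xi$. We define:
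\begin{equation*}
\kappa_C=\frac1{|C|}\sum_{k\in C}\xi_k,\qquad
\tilde L_C=\kappa_CL_C,\qquad
\tilde R(u,\phi)=\kappa_{C_u}R(u,\phi).
\end{equation*}
The departure rates $\tilde R/\tilde L_C=R/L_C$ are unchanged, and~\eqref{eq:sym} is replaced by:
\begin{equation}\label{eq:perron}
\sum_U|C\cap U|\,p_U\tilde L_U=\sum_{k\in C}(B\xi)_k=\rho\,|C|\,\kappa_C.
\end{equation}
Define the heights using $m_q=\varepsilon^2p_C\tilde L_C$. The derivation of~\eqref{eq:sandwich}, followed by a division by $\kappa_{C_u}$, now gives:
\begin{equation*}
\rho\langle\ell^-_\D\rangle\,h_{\min}-\frac1{\kappa_{C_u}}\leq\frac{\ell(r)}{\tilde R(u,\phi)}\leq\rho\langle\ell^+_\D\rangle\,h_{\max}+\frac{\Nz}{\kappa_{C_u}}.
\end{equation*}
So Lemma~\ref{lem:rate} holds for $\tilde R$ with the new value of $\lambda_c$. Lemma~\ref{lem:drift} and Section~\ref{ssec:conclusion} then apply word for word, with $(\tilde R,\tilde L_C)$ in place of $(R,L_C)$.

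In general, the symmetric matrix $B$ splits into irreducible diagonal blocks, and the bands of each class lie in a single block. If $\lambda<\lambda_c$, let $\xi$ be the concatenation of the Perron vectors of the blocks. Then $B\xi\leq\rho\xi$, so the last equality in~\eqref{eq:perron} becomes an inequality $\leq$. This preserves the upper bound on $\ell(r)/\tilde R$, which is the only bound used when $\sigma=1$.

If $\lambda>\lambda_c$, take a block with largest eigenvalue $\rho$. Its users interact with no others, so they form a network of their own, whose matrix is irreducible. Its arrival rate is above its critical value, since this condition involves $\lambda$ and $p_C$ only through the products $\lambda p_C$. This network is transient and its population tends to infinity almost surely, so the same holds for $\Phi_t$. \qed

\end{document}
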